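\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pz}{\mathcal P_0}
\newcommand{\Pl}{\mathcal P_\lambda(E,\zeta)}

\title{Linear Rates and Neuron Splitting in Infinite-Width Shallow Neural Networks with Noisy Inputs and Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

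\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how the optimal neurons of a total variation regularized shallow ReLU network respond to noise. Del Grande, Brune and Carioni proved that they converge at a linear rate under label noise, provided that each neuron lies in the interior of a dual region, a full rank condition holds, and the noise is small compared with the regularization parameter. We remove these three hypotheses. We also allow noise in the inputs, which may change the combinatorial type of the hyperplane arrangement, and we do not require a unique solution. The only assumption left is the existence of a dual certificate that saturates exactly on the support. For every set of inputs, it holds for almost all attainable labels. We then study the number of neurons. Under a sign condition on the minimal-norm certificate, this number is preserved, and amplitudes and locations converge linearly. Without it, a neuron lying on $k$ hyperplanes can split into $2^k$ neurons, and no more. For inputs in general position whose leave-one-out problems have unique solutions, a neuron can split if and only if some data point on its kink can be deleted without changing the optimal network.
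\end{abstract}

\section{Introduction}

A shallow ReLU network of arbitrary width is described by a signed measure $\mu$ on the unit sphere through
\[
F_\mu(x)=\int_{\Sph}\sigma(\ip wx)\,d\mu(w),\qquad \sigma(t)=\max\{t,0\},
\]
see \cite{Bach}. Biases are included by appending a constant coordinate to $x$, and a combination of $N$ Dirac deltas is a network with $N$ neurons. For inputs $x^1,\dots,x^n\in\R^d$ and labels $y_0\in\R^n$, the interpolating networks of least norm solve
\begin{equation}
\min_\mu\ \tv\mu\quad\text{subject to}\quad F_\mu(x^j)=y_0^j,\quad j=1,\dots,n.\tag{$\Pz$}
\end{equation}
If the inputs are known up to errors $E=(E^1,\dots,E^n)$ and the labels up to an error $\zeta$, one solves instead
\begin{equation}
\min_\mu\ \frac12\sum_{j=1}^n\big|F_\mu(x^j+E^j)-y_0^j-\zeta^j\big|^2+\lambda\tv\mu.\tag{$\Pl$}
\end{equation}
For $\lambda=0$, we let $\Pl$ denote the interpolation problem for the perturbed data. We ask how far the neurons of a perturbed solution are from those of a solution $\mu_0=\sum_{i=1}^Nc_0^is^i\delta_{w_0^i}$ of $\Pz$, and how many of them there are.

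\subsection{Stability of optimal neurons: state of the art}

The hyperplanes orthogonal to the inputs cut the weight space into cones, called dual regions, on which the outputs of a neuron depend linearly on its weight. As a consequence, every solution has finite support \cite{DB,DBC}, although solutions need not be unique \cite{KMP}.

The closest work is that of Del Grande, Brune and Carioni \cite{DBC}, who adapt the support recovery theory of Duval and Peyr\'e \cite{DP}. They take $E=0$. They assume that the minimal-norm dual certificate saturates only at the points $w_0^i$ (condition (LC)), and that the output vectors of the $N$ neurons are linearly independent (condition (LI)). Under a further non-degeneracy condition (ND) on the boundaries of the dual regions, they prove that the number of neurons is preserved and that the neurons converge, without a rate \cite[Proposition 4.5]{DBC}. Their Interior Recovery theorem \cite[Theorem 4.7]{DBC} gives uniqueness and the rate $O(\lambda)$ when
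\begin{itemize}
\item every $w_0^i$ is interior to a dual region;
\item the $Nd\times n$ matrix of outputs and tangential derivatives has rank $Nd$, so that $n\ge Nd$;
\item $\|\zeta\|\le\alpha\lambda$ for a sufficiently small $\alpha$.
\end{itemize}

For fixed inputs, training is equivalent to a group Lasso with cone constraints \cite{PE}. Mishkin and Pilanci \cite{MP} use this to prove continuity of solution paths, and differentiability under constraint qualifications. For the unconstrained group Lasso, Poon and Peyr\'e \cite[Theorem 1]{PP} show that the analogue of (LI) can replace injectivity on the support. The fact that the rank condition is unnecessary for interior neurons and fixed inputs is therefore essentially theirs. Uniqueness alone gives a square-root rate for group sparsity \cite{FNT}. Nghia, Pham and Vo \cite{NPV} characterize the linear rate, for a fixed operator and a continuous regularizer, by a tangent cone condition, and show that it can fail. Vaiter, Peyr\'e and Fadili \cite{VPF} allow perturbations of the design matrix, for a fixed regularizer and under injectivity and non-degeneracy assumptions. Recovery in a teacher--student model is studied in \cite{AS}.

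These results do not cover input noise at a neuron on the boundary of a dual region. Such noise moves the cone constraints of the convex reformulation. It can also create new dual regions, and so change the number of variables.

\subsection{Contributions}

Put $\eps=\lambda+\|\zeta\|+\|E\|$. Our main result, Theorem~\ref{thm:rate}, states that if some dual certificate satisfies (LC), then every solution $\mu$ of $\Pl$ is within $O(\eps)$, in a transport distance, of a solution $\bar\mu$ of $\Pz$. In particular,
\[
|F_\mu(x)-F_{\bar\mu}(x)|\le C\eps\|x\|\qquad\text{for all }x\in\R^d.
\]
The neurons may lie anywhere, the arrangement may be degenerate, and (ND), (LI) and the rank condition are not used. No relation between $\lambda$ and the noise is needed if $E=0$ or if no two inputs are collinear. In the remaining case the ratio of the noise to $\lambda$ only has to be bounded. For every set of inputs, the hypothesis holds for almost all attainable labels (Corollary~\ref{cor:generic}).

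The proof has two ingredients. The first transfers the optimality conditions of the perturbed problem to the unperturbed arrangement, with an error linear in $\|E\|$. The second is a classical bound on weighted projections. It replaces the implicit function theorem and is uniform in the amplitudes, which may tend to zero.

Theorem~\ref{thm:count} counts the neurons. It contains both \cite[Proposition 4.5]{DBC} and \cite[Theorem 4.7]{DBC}, adds uniqueness and a linear rate to the former, and gives exact support recovery under input noise. Theorem~\ref{thm:split} and Proposition~\ref{prop:converse} are converse results that identify when a neuron splits. The examples of Section~\ref{sec:ex} show that the exponents and the bound on the number of neurons are sharp, and that (LC) cannot be dropped. As in \cite{DBC}, the constants depend on the unperturbed data and are not explicit.

\section{Notation and preliminaries}

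\subsection{Dual certificates and optimality conditions}

We assume that $d\ge2$ and that the inputs are nonzero. Norms of vectors are Euclidean, $\|E\|$ is the Frobenius norm, $e_1,e_2,\dots$ is the canonical basis, and $P_L$ is the orthogonal projection onto $L$. Write $x_E^j=x^j+E^j$ and
\[
\Phi_E(w)=\big(\sigma(\ip w{x_E^j})\big)_{j=1}^n,\qquad K_E\mu=\int\Phi_E\,d\mu,\qquad \eta_p^E(w)=\ip p{\Phi_E(w)}.
\]
We omit $E$ when it is zero. Note that $\|\Phi_E(w)-\Phi(w)\|\le\|E\|\|w\|$. The range of $K$ is denoted by $Y$, and $y_0\in Y\setminus\{0\}$ throughout. If no two inputs are collinear, the components of $\Phi$ have kinks on distinct hyperplanes, so $Y=\R^n$. For networks with biases, this only asks that the inputs be distinct.

\begin{definition}
A vector $p\in\R^n$ is \emph{feasible} for $E$ if $|\eta_p^E(w)|\le\|w\|$ for all $w\in\R^d$. A \emph{contact} of a feasible $p$ is a pair $(s,w)\in\{\pm1\}\times\Sph$ with $s\eta_p^E(w)=1$. A feasible $p$ is a \emph{certificate} for $\mu$ if $\ip p{K_E\mu}=\tv\mu$.
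\end{definition}

Thus $p$ is a certificate for $\mu$ exactly when the positive and negative parts of $\mu$ are carried by the contacts of the corresponding sign. We use the standard optimality conditions \cite[Section 2.1]{DBC}: for $\lambda\ge0$, a measure $\mu$ solves $\Pl$ if and only if it has a certificate $p$ with
\begin{equation}\label{eq:opt}
\lambda p=y_0+\zeta-K_E\mu.
\end{equation}
For $\lambda=0$, the dual problem attains its value because $\sup_{\Sph}|\eta_p^E|$ is a norm on the range of $K_E$. For $\lambda>0$, the vector $p$ in \eqref{eq:opt} is the same for all solutions. The solutions of $\Pz$ share a closed convex set $D$ of certificates, and $p_0$ denotes its element of minimal norm.

\subsection{Two error bounds for linear systems}

\begin{lemma}[Hoffman \cite{Hoffman}]\label{lem:hoffman}
For every matrix $A$ there is a constant $H$ such that
\[
\operatorname{dist}\big(z,\{z':Az'\le b\}\big)\le H\|(Az-b)_+\|
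\]
for all $z$ and all $b$ for which the system $Az'\le b$ has a solution.
\end{lemma}

The next lemma is the bound on scaled projections of Stewart \cite{Stewart} and Todd \cite{Todd}. We include a short proof.

\begin{lemma}\label{lem:weights}
For every matrix $A$ there is a constant $\chi$ such that $\|WAz\|\le\chi\|A^\top WAz\|$ for all $z$ and all diagonal matrices $W$ with nonnegative entries.
\end{lemma}

\begin{proof}
Put $g=WAz$ and consider the system
\[
A^\top g'=0,\qquad \min\{0,g_l\}\le g_l'\le\max\{0,g_l\}\quad\text{for all }l.
\]
A nonzero entry $g_l'$ of a solution has the same strict sign as $(Az)_l$. Since $\ip{g'}{Az}=0$, the only solution is $g'=0$. The matrix of the system depends only on $A$, so Lemma~\ref{lem:hoffman}, applied at the point $g$, gives the claim.
\end{proof}

\section{Dual regions and certificates for perturbed inputs}

\subsection{Strata and contacts}

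A \emph{stratum} is a nonempty set $\tau$ consisting of all $u\in\R^d$ with a given sign vector $(\operatorname{sign}\ip u{x^j})_j\in\{-1,0,1\}^n$. The strata are the dual regions of all codimensions in \cite{DBC}. Let $L_\tau$ be the orthogonal complement of the inputs whose sign on $\tau$ is zero. Define $B_\tau:\R^d\to\R^n$ by
\[
(B_\tau v)_j=\begin{cases}\ip{P_{L_\tau}v}{x^j}&\text{if }\ip\cdot{x^j}>0\text{ on }\tau,\\0&\text{otherwise.}\end{cases}
\]
Then $\Phi=B_\tau$ on the closure $\bar\tau$.

A contact for perturbed inputs may have a sign vector that does not occur for the original ones. The following lemma shows that it nevertheless satisfies, approximately, the optimality condition of an original stratum.

\begin{lemma}[Transfer of contacts]\label{lem:transfer}
There is a constant $C$, depending only on $x^1,\dots,x^n$, with the following property. If $p$ is feasible for $E$ and $(s,w)$ is a contact of $p$, then there are a stratum $\tau$ of the unperturbed inputs and $u\in\tau$ such that
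\[
\|u-w\|\le C\|E\|,\qquad \|sB_\tau^\top p-w\|\le C(1+\|p\|)\|E\|.
\]
\end{lemma}

\begin{proof}
Put $a_j=\ip w{x_E^j}$. The system
\[
\min\{0,a_j\}\le\ip u{x^j}\le\max\{0,a_j\},\qquad j=1,\dots,n,
\]
has the solution $u=0$, and $w$ violates its $j$-th constraint by at most $\|E^j\|$. By Lemma~\ref{lem:hoffman}, it has a solution $u$ with $\|u-w\|\le C\|E\|$. Let $\tau$ be the stratum of $u$, and let $v\in L_\tau$ be a unit vector. We claim that, for small $t>0$ and every $j$,
\begin{equation}\label{eq:increment}
\big|\sigma(\ip{w+tv}{x_E^j})-\sigma(a_j)-t(B_\tau v)_j\big|\le t\|E^j\|.
\end{equation}
If $\ip u{x^j}>0$, then $a_j>0$ and the left side is $t|\ip v{E^j}|$. If $\ip u{x^j}<0$, then $a_j<0$ and the left side is zero. If $\ip u{x^j}=0$, then $\ip v{x^j}=0=(B_\tau v)_j$, and the claim holds because $\sigma$ is $1$-Lipschitz.

Feasibility and \eqref{eq:increment} give
\[
1+t\ip{sB_\tau^\top p}v-t\|p\|\|E\|\le s\eta_p^E(w+tv)\le\|w+tv\|=1+t\ip wv+O(t^2).
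\]
Let $t\downarrow0$ and take the supremum over $v$. Since $B_\tau^\top p\in L_\tau$, we obtain $\|sB_\tau^\top p-P_{L_\tau}w\|\le\|p\|\|E\|$. Finally, $u\in L_\tau$ gives $\|w-P_{L_\tau}w\|\le\|w-u\|$.
\end{proof}

For $E=0$, the lemma reduces to the formula of \cite[Lemma 3.7]{DBC}:
\begin{equation}\label{eq:contact}
w=sB_\tau^\top p\qquad\text{for every contact }(s,w)\text{ with }w\in\tau.
\end{equation}
This formula also holds for the perturbed inputs with their own strata. Hence a feasible vector has at most $2\cdot3^n$ contacts, and every solution has at most that many atoms.

Part (a) of the next lemma refines the observation of \cite{DB} that two neurons in one dual region can be merged.

\begin{lemma}\label{lem:kinks}
Let $p$ be feasible for $E$, and let $(s,w)$ be a contact of $p$.
\begin{itemize}
\item[(a)] If $(s,w')$ is a contact with $w'\ne w$, there is an index $j$ with $sp^j>0$ and $\ip w{x_E^j}\ip{w'}{x_E^j}<0$.
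\item[(b)] If the vectors $x_E^j$ orthogonal to $w$ are linearly independent, then $sp^j\le0$ for each of them.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The quantity $\sigma(a+b)-\sigma(a)-\sigma(b)$ is nonpositive, and it vanishes unless $ab<0$. If there were no such index, we would have $2\le s\eta_p^E(w+w')\le\|w+w'\|$, which forces $w=w'$.

(b) Choose $v$ with $\ip v{x_E^j}=1$ and orthogonal to the other vectors of the family. For small $t>0$,
\[
2+tsp^j=s\eta_p^E(w+tv)+s\eta_p^E(w-tv)\le\|w+tv\|+\|w-tv\|=2+O(t^2).\qedhere
\]
\end{proof}

\subsection{A priori estimates}

From now on we fix a solution $\mu_0=\sum_{i=1}^Nc_0^is^i\delta_{w_0^i}$ of $\Pz$, with $c_0^i>0$, $s^i\in\{\pm1\}$ and distinct points $w_0^i$. Put
\[
\phi_i=s^i\Phi(w_0^i),\qquad Z_i=\{j:\ip{w_0^i}{x^j}=0\}.
\]
Thus $Z_i$ lists the data points on the kink of the $i$-th neuron, and $w_0^i$ is interior to a dual region exactly when $Z_i=\emptyset$. The two conditions of the introduction read as follows.
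\begin{itemize}
\item[(LC)] A certificate $p\in D$ satisfies (LC) if its only contacts are the pairs $(s^i,w_0^i)$.
\item[(LI)] The vectors $\phi_1,\dots,\phi_N$ are linearly independent.
\end{itemize}

\begin{definition}[Admissible perturbations]
Fix any $\alpha>0$. A triple $(\lambda,\zeta,E)$ with $\lambda\ge0$ is \emph{admissible} if at least one of the following holds:
\[
\text{(A1)}\ \ \lambda>0\text{ and }\|\zeta\|+\|E\|\le\alpha\lambda;\qquad
\text{(A2)}\ \ E=0;\qquad
\text{(A3)}\ \ Y=\R^n.
\]
Its size is $\eps=\lambda+\|\zeta\|+\|E\|$.
\end{definition}

Below, constants and smallness thresholds may depend on the unperturbed data, on $\mu_0$ and on $\alpha$. They do not depend on the perturbation or on the choice of a perturbed solution.

\begin{lemma}\label{lem:apriori}
Fix $p^*\in D$. For admissible perturbations with $\eps$ small, every solution $\mu$ of $\Pl$ has a certificate $p$ such that
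\begin{gather}
\|p\|+\tv\mu\le C,\qquad \|K_E\mu-y_0\|\le C\eps,\label{eq:ap1}\\
\tv\mu-\ip{p^*}{K\mu}\le C\eps,\qquad \max_i|1-\ip p{\phi_i}|\le C\eps.\label{eq:ap2}
\end{gather}
In case (A1), one can take the vector $p$ of \eqref{eq:opt}, and with $C_0=1+\tv{\mu_0}$ it satisfies
\begin{equation}\label{eq:ap3}
\|p\|^2\le\ip p{p_0}+C_0\alpha(\|p\|+\|p_0\|).
\end{equation}
\end{lemma}

\begin{proof}
Start with $p$ as in \eqref{eq:opt}. In case (A1), we have $\|y_0+\zeta-K_E\mu_0\|\le C_0\alpha\lambda$. Comparing the objective at $\mu$ and at $\mu_0$ gives $\tv\mu\le\tv{\mu_0}+C_0^2\alpha^2\lambda/2\le C_0$ for small $\lambda$. Hence
\[
\|K\mu-y_0+\lambda p\|=\|(K-K_E)\mu+\zeta\|\le C_0\alpha\lambda.
\]
Using the feasibility of $p$ for $E$, and of $p_0$ for the original inputs, we get
\begin{align*}
\lambda\|p\|^2=\ip p{y_0+\zeta}-\tv\mu
&\le\tv{\mu_0}+C_0\alpha\lambda\|p\|-\ip{p_0}{K\mu}\\
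&\le\lambda\ip p{p_0}+C_0\alpha\lambda(\|p\|+\|p_0\|).
\end{align*}
This is \eqref{eq:ap3}, and it bounds $p$.

For the other cases, choose $\kappa$ with $\|q\|\le\kappa\sup_{\Sph}|\eta_q|$ for all $q\in Y$. In case (A2), replace $p$ and $\zeta$ by their projections onto $Y$. This preserves $\eta_p$ and \eqref{eq:opt}, and gives $\|p\|\le\kappa$. In case (A3), we have $\|p\|\le\kappa(1+\|E\|\|p\|)$, so $\|p\|\le2\kappa$ for small $\eps$. In all cases, \eqref{eq:ap1} now follows from \eqref{eq:opt} and $\tv\mu=\ip p{K_E\mu}$.

Finally,
\[
\big(\tv\mu-\ip{p^*}{K\mu}\big)+\sum_ic_0^i\big(1-\ip p{\phi_i}\big)
=\ip p{K_E\mu-y_0}-\ip{p^*}{K\mu-y_0}=O(\eps).
\]
The first bracket is nonnegative, and $1-\ip p{\phi_i}\ge-\|p\|\|E\|$ by feasibility. This proves \eqref{eq:ap2}.
\end{proof}

\begin{remark}\label{rem:limits}
The last step is the usual Bregman distance estimate \cite{BO}. By \eqref{eq:ap2}, every limit point of the certificates $p$ as $\eps\to0$ lies in $D$. Along a convergent sequence of these certificates, the functions $\eta_p^E$ converge uniformly on $\Sph$, so limit points of contacts are contacts of the limit.
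\end{remark}

\section{Sparse stability for noisy inputs and labels}

Fix $r>0$ such that the closed balls of radius $2r$ around the points $w_0^i$ are disjoint, and the $i$-th ball meets no hyperplane $(x^j)^\perp$ with $j\notin Z_i$. For small $\|E\|$, the same holds for the perturbed hyperplanes.

\begin{definition}[Clusters]
The $i$-th \emph{cluster} $\mu^i$ of a solution $\mu$ is the sum of its atoms of sign $s^i$ at distance less than $r$ from $w_0^i$. The \emph{spurious mass} of $\mu$ is $\rho(\mu)=\tv{\mu-\sum_i\mu^i}$.
\end{definition}

\subsection{Rates of convergence}

The first part of the main theorem holds for an arbitrary solution $\mu_0$. It shows that spurious mass is the only possible obstruction to a linear rate.

\begin{theorem}[Linear rates]\label{thm:rate}
For admissible perturbations with $\eps$ small, every solution $\mu$ of $\Pl$ has the following properties.
\begin{itemize}
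\item[(i)] Every atom of $\mu^i$ is within $C\sqrt\eps$ of $w_0^i$. Moreover, $\Pz$ has a solution $\bar\mu=\sum_i\bar c^is^i\delta_{w_0^i}$, with $\bar c^i\ge0$, such that
\begin{equation}\label{eq:main}
\sum_{i=1}^N\Big(\big|\tv{\mu^i}-\bar c^i\big|+\int\|w-w_0^i\|\,d|\mu^i|(w)\Big)\le C\big(\eps+\rho(\mu)\big).
\end{equation}
\item[(ii)] If some certificate in $D$ satisfies (LC), then $\rho(\mu)\le C\eps$. Consequently, for every Lipschitz function $f$ on $\Sph$,
\begin{equation}\label{eq:flat}
\Big|\int f\,d(\mu-\bar\mu)\Big|\le C\eps\big(\|f\|_\infty+\operatorname{Lip}f\big).
\end{equation}
\item[(iii)] If, in addition, (LI) holds, then $\bar\mu=\mu_0$. In this case every atom of $\mu^i$ is within $C\eps$ of $w_0^i$, provided that $E=0$, or that the vectors $(x^j)_{j\in Z_i}$ are linearly independent, or that $\mu^i$ has only one atom.
\end{itemize}
\end{theorem}

\begin{proof}
Let $p$ be the certificate of Lemma~\ref{lem:apriori}. List the atoms of all clusters as $m_ks_k\delta_{w_k}$, $k=1,\dots,M$, where $m_k>0$ and $M\le2\cdot3^n$. Let $i(k)$ be the cluster of the $k$-th atom, and put $\bar w_k=w_0^{i(k)}$.

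\emph{Step 1: passage to the unperturbed arrangement.} Apply Lemma~\ref{lem:transfer} to $(s_k,w_k)$ to obtain $u_k\in\tau_k$, and put $A_k=s_kB_{\tau_k}^\top$. For small $\eps$ we have $\|u_k-\bar w_k\|<2r$. By the choice of $r$, the vector $\bar w_k+tu_k$ lies in $\tau_k$ for every $t>0$, so $\bar w_k\in\bar\tau_k$. Since $A_k^\top=s_k\Phi$ on $\bar\tau_k$ and $u_k=w_k+O(\eps)$, we have
\begin{equation}\label{eq:three}
A_k^\top\bar w_k=\phi_{i(k)},\qquad A_k^\top w_k=s_k\Phi_E(w_k)+O(\eps),\qquad A_kp=w_k+O(\eps).
\end{equation}
Together with \eqref{eq:ap2}, this gives the first assertion of (i):
\begin{equation}\label{eq:sqrt}
\tfrac12\|w_k-\bar w_k\|^2=1-\ip{w_k}{\bar w_k}=1-\ip p{\phi_{i(k)}}+O(\eps)=O(\eps).
\end{equation}

\emph{Step 2: a common parametrization of the displacements.} Consider the linear system in $q\in\R^n$
\[
A_kq=\bar w_k\quad(k=1,\dots,M),\qquad \ip q{\phi_i}=1\quad(i=1,\dots,N).
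\]
By \eqref{eq:ap2}, \eqref{eq:three} and \eqref{eq:sqrt}, the vector $p$ solves it with residual $O(\sqrt\eps)$. The system is determined by $M$ and the pairs $(i(k),\tau_k)$, so it belongs to a finite list that does not depend on the perturbation. Each inconsistent system in this list has a positive minimal residual. Hence, for small $\eps$, our system has an exact solution $q$.

Let $P$ be the orthogonal projection onto $\{\phi_1,\dots,\phi_N\}^\perp$, and put $z=P(p-q)$. By \eqref{eq:ap2}, $\ip{p-q}{\phi_i}=O(\eps)$ for all $i$, and so $p-q-z=O(\eps)$. Therefore
\begin{equation}\label{eq:z}
A_kz=w_k-\bar w_k+O(\eps),\qquad k=1,\dots,M.
\end{equation}

\emph{Step 3: the weighted estimate.} Put $g_k=m_kA_kz$. By \eqref{eq:z}, \eqref{eq:three} and \eqref{eq:ap1},
\begin{equation}\label{eq:balance}
\begin{aligned}
\sum_kA_k^\top g_k&=\sum_km_k\big(s_k\Phi_E(w_k)-\phi_{i(k)}\big)+O(\eps)\\
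&=y_0-\sum_i\tv{\mu^i}\phi_i+O\big(\eps+\rho(\mu)\big).
\end{aligned}
\end{equation}
Let $A$ be the matrix obtained by stacking the blocks $A_kP$, and let $W$ be the diagonal matrix with blocks $m_kI_d$. Then $g=(g_k)_k=WAz$. Since $P$ annihilates $y_0$ and every $\phi_i$, applying it to \eqref{eq:balance} gives $A^\top WAz=O(\eps+\rho(\mu))$. The matrix $A$ belongs to a finite list, so Lemma~\ref{lem:weights} yields $\|g\|\le C(\eps+\rho(\mu))$. By \eqref{eq:z},
\[
\sum_km_k\|w_k-\bar w_k\|\le C\big(\eps+\rho(\mu)\big).
\]
Inserting the bound on $g$ into \eqref{eq:balance} also gives $\|y_0-\sum_i\tv{\mu^i}\phi_i\|\le C(\eps+\rho(\mu))$. The system $c\ge0$, $\sum_ic^i\phi_i=y_0$ is solved by $c_0$. By Lemma~\ref{lem:hoffman}, it has a solution $\bar c$ within $C(\eps+\rho(\mu))$ of $(\tv{\mu^i})_i$. The measure $\bar\mu$ interpolates $y_0$ and has the certificate $p_0$, so it solves $\Pz$. This proves (i).

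\emph{Step 4: the spurious mass.} Let $p^*\in D$ satisfy (LC). By compactness, there is $\theta>0$ such that $1-s\eta_{p^*}(w)\ge\theta$, unless $s=s^i$ and $\|w-w_0^i\|<r$ for some $i$. Hence, by \eqref{eq:ap2},
\[
\theta\rho(\mu)\le\tv\mu-\ip{p^*}{K\mu}\le C\eps.
\]
Estimate \eqref{eq:flat} follows from this bound and \eqref{eq:main}.

\emph{Step 5: individual atoms.} Under (LI) we have $\bar c=c_0$, so $\tv{\mu^i}\ge c_0^i/2$ for small $\eps$. By \eqref{eq:main}, at least one atom of $\mu^i$ is within $C\eps$ of $w_0^i$. This settles the case of a single atom.

In the other two cases, there is a unit vector $w^*$ orthogonal to all $x_E^j$, $j\in Z_i$, with $\|w^*-w_0^i\|\le C\|E\|$. If $E=0$, take $w^*=w_0^i$. Otherwise, project $w_0^i$ onto the orthogonal complement of these vectors and normalize. The bound holds because $|\ip{w_0^i}{x_E^j}|\le\|E\|$ and their Gram matrix has a uniformly bounded inverse.

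The point $w^*$ lies in the closure of the perturbed stratum of every atom $w_k$ of $\mu^i$. Formula \eqref{eq:contact} for the perturbed inputs therefore gives $\ip{w_k}{w^*}=s^i\eta_p^E(w^*)$, which does not depend on $k$. So all atoms of $\mu^i$ are at the same distance from $w^*$, and this distance is $O(\eps)$.
\end{proof}

\begin{corollary}[Almost all labels]\label{cor:generic}
Let the inputs be arbitrary. For Lebesgue almost every $y_0\in Y$, some solution $\mu_0$ of $\Pz$ has a certificate satisfying (LC). For such $y_0$ and all small admissible perturbations, every solution $\mu$ of $\Pl$ satisfies \eqref{eq:flat} for some solution $\bar\mu$ of $\Pz$.
\end{corollary}

\begin{proof}
Drusvyatskiy and Lewis \cite{DL} proved the following. If $g$ is a proper lower semicontinuous convex function on a Euclidean space, then for almost every $y$, each minimizer $p$ of $g-\ip y\cdot$ satisfies $y\in\operatorname{ri}\partial g(p)$.

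Apply this in $Y$ to the indicator function $g$ of the compact set of feasible vectors in $Y$. By the optimality conditions, $\partial g(p)$ is the cone generated by the vectors $s\Phi(w)$, where $(s,w)$ ranges over the finitely many contacts of $p$. A point of its relative interior is a combination of all these generators with strictly positive coefficients. For $y=y_0$, such a combination defines a solution $\mu_0$ for which $p$ satisfies (LC).
\end{proof}

\begin{remark}
The labels produced by $N$ neurons form a finite union of Lipschitz images of $\R^{Nd}$. Since the rank condition of \cite[Theorem 4.7]{DBC} forces $Nd\le n$, that theorem applies only to a null set of labels in $\R^n$ whenever $d$ does not divide $n$.
\end{remark}

\subsection{Number of Dirac deltas and uniqueness}

The indices that can cause the $i$-th neuron to split are those in
\[
J_i=\{j\in Z_i:s^ip_0^j\ge0\}.
\]
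For noiseless inputs a smaller set suffices. Call a stratum $\tau$ \emph{critical} at $w_0^i$ if $w_0^i\in\bar\tau$ and $s^iB_\tau^\top p_0=w_0^i$. Let $J_i^0$ be the set of $j\in J_i$ such that $\ip\cdot{x^j}$ is positive on one critical stratum and negative on another.

Condition (ND) of \cite{DBC} requires the nonzero vectors $B_\tau^\top p_0$, for the strata with $w_0^i\in\bar\tau$, to have pairwise distinct directions. By \eqref{eq:contact}, the stratum of $w_0^i$ is then the only critical one. Thus (ND) implies $J_i^0=\emptyset$.

\begin{theorem}[Exact support recovery]\label{thm:count}
Suppose that $p_0$ satisfies (LC) and that (LI) holds. There are $\alpha,\lambda_0>0$ such that the following holds whenever $0<\lambda\le\lambda_0$ and $\|\zeta\|+\|E\|\le\alpha\lambda$.
\begin{itemize}
\item[(i)] Every solution $\mu$ of $\Pl$ has $\rho(\mu)=0$, and $\mu^i$ has at least one and at most $2^{|J_i|}$ atoms.
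\item[(ii)] If every $J_i$ is empty, then the solution is unique and equals $\sum_{i=1}^Nc^is^i\delta_{w^i}$, where $c^i>0$ and
\[
|c^i-c_0^i|+\|w^i-w_0^i\|\le C\lambda,\qquad i=1,\dots,N.
\]
\end{itemize}
For $E=0$, both statements hold with $J_i^0$ in place of $J_i$.
\end{theorem}

\begin{proof}
We take $\alpha\le1$ and use the constants of the previous results for $\alpha=1$. Let $p$ be as in \eqref{eq:opt}. As $\alpha,\lambda_0\to0$, every limit point of $p$ lies in $D$, and has norm at most $\|p_0\|$ by \eqref{eq:ap3}. Hence $p\to p_0$ uniformly over the perturbations considered. By (LC) and Remark~\ref{rem:limits}, the contacts of $p$ approach the pairs $(s^i,w_0^i)$. In particular, $\rho(\mu)=0$ for small $\alpha$ and $\lambda_0$. No cluster is empty, by Theorem~\ref{thm:rate}.

Take two distinct contacts $(s^i,w)$ and $(s^i,w')$ near $w_0^i$. Lemma~\ref{lem:kinks}(a) gives an index $j$ with $s^ip^j>0$ whose perturbed hyperplane strictly separates them. The choice of $r$ forces $j\in Z_i$, and the closeness of $p$ to $p_0$ forces $j\in J_i$. Thus the map
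\[
w\longmapsto\{j\in J_i:\ip w{x_E^j}>0\}
\]
is injective on the contacts near $w_0^i$. This proves (i).

Suppose now that $E=0$, and let $\tau$ be the stratum of a contact $w$ near $w_0^i$. Then $w_0^i\in\bar\tau$, and \eqref{eq:contact} gives
\[
\|s^iB_\tau^\top p_0-w_0^i\|\le C\|p-p_0\|+\|w-w_0^i\|.
\]
The left side takes finitely many values and the right side tends to zero. So $\tau$ is critical for small $\alpha$ and $\lambda_0$, and the separating index above belongs to $J_i^0$.

If the relevant index sets are all empty, then $p$ has exactly $N$ contacts $(s^i,w^i)$. The vectors $s^i\Phi_E(w^i)$ are close to the $\phi_i$, so they are linearly independent. Equation \eqref{eq:opt} then determines the amplitudes, which proves uniqueness. The rates follow from Theorem~\ref{thm:rate}.
\end{proof}

\begin{remark}
If the vectors $(x^j)_{j\in Z_i}$ are linearly independent, then $|Z_i|\le d-1$, and Lemma~\ref{lem:kinks}(b) gives $J_i=\{j\in Z_i:p_0^j=0\}$. For inputs in general position, the condition in (ii) therefore only asks that $p_0$ not vanish at the data points on the kinks. Even when it fails, (i) bounds the number of atoms by $2^{d-1}N$, independently of $n$.
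\end{remark}

\subsection{Characterization of splitting}

We say that the $i$-th neuron \emph{splits} if, for some $\alpha$, there are perturbations of type (A1) with $\eps\to0$ and corresponding solutions whose $i$-th cluster has at least two atoms. Let $\Pz^{-j}$ be the problem $\Pz$ with the $j$-th data point deleted. The next result needs neither (LC) nor a rank condition.

\begin{theorem}[Leave-one-out criterion]\label{thm:split}
Suppose that the vectors $(x^j)_{j\in Z_i}$ are linearly independent.
\begin{itemize}
\item[(i)] If the $i$-th neuron splits, then $\mu_0$ solves $\Pz^{-j}$ for some $j\in Z_i$.
\item[(ii)] If $\mu_0$ is the unique solution of $\Pz^{-j}$ for some $j\in Z_i$, then the $i$-th neuron splits.
\end{itemize}
In particular, if the problems $\Pz^{-j}$, $j\in Z_i$, have unique solutions, then the $i$-th neuron splits if and only if $\mu_0$ solves one of them.
\end{theorem}

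\begin{proof}
(i) Pass to a subsequence along which the certificates converge to some $p\in D$, and the index $j\in Z_i$ given by Lemma~\ref{lem:kinks}(a) is constant. Then $s^ip^j\ge0$, and Lemma~\ref{lem:kinks}(b) gives $p^j=0$. The remaining coordinates of $p$ form a certificate for $\mu_0$ in $\Pz^{-j}$.

(ii) We create a convex kink in the certificate and sweep it across the neuron. Fix a small $\gamma>0$. For $|\theta|\le\gamma$, perturb only the $j$-th input, to $x_\theta=x^j+\theta w_0^i$. For $t>0$ with $t(\|x^j\|+\gamma)\le\frac12$, consider
\begin{equation}\label{eq:tilt}
\min_\mu\ \tv\mu-ts^iF_\mu(x_\theta)\quad\text{subject to}\quad F_\mu(x^l)=y_0^l\quad(l\ne j).
\end{equation}
Let $\mathcal G$ be the set of pairs $(\theta,\mu)$ such that $\mu$ solves \eqref{eq:tilt}, with the weak* topology on measures. The objective is lower semicontinuous and at least $\frac12\tv\mu$. It is Lipschitz in $\theta$ on bounded sets, so the optimal value is continuous in $\theta$. It follows that $\mathcal G$ is compact and that $\tv\mu$ is continuous on $\mathcal G$. The fibres of $\mathcal G$ over $[-\gamma,\gamma]$ are nonempty and convex, so $\mathcal G$ is connected. We will use that weak* convergence, together with convergence of the norms, implies weak* convergence of the positive and negative parts.

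As a function of the prescribed labels, the value of \eqref{eq:tilt} is finite and sublinear on the range of the constraint map. Take a subgradient $(p^l)_{l\ne j}$ at $(y_0^l)_{l\ne j}$ in that range, and put $p^j=s^it$. Then $p$ is a certificate, for the perturbed inputs, of every solution of \eqref{eq:tilt}. Moreover, $|\sum_{l\ne j}p^l\sigma(\ip w{x^l})|\le\frac32$ on $\Sph$, so $p$ is bounded independently of $\gamma$, $\theta$ and $t$.

Comparison with $\mu_0$ gives $\tv\mu\le\tv{\mu_0}+O(t)$ on $\mathcal G$. Since $\mu_0$ is the unique solution of $\Pz^{-j}$, the solutions of \eqref{eq:tilt} converge to $\mu_0$ as $t\to0$, together with their norms and uniformly in $\theta$. Choose $0<r'<r$ with $r'(\|x^j\|+\gamma)<\gamma$. Then fix $t$ so small that, for every $(\theta,\mu)\in\mathcal G$, we have $\|K\mu-y_0\|\le\gamma$ and $\mu^i$ has an atom within $r'$ of $w_0^i$.

Suppose that this atom, located at $w(\mu)$, is always the only atom of $\mu^i$. Then $w(\mu)$ is continuous on $\mathcal G$. Indeed, it is the barycentre of the part of $\mu$ of sign $s^i$, weighted by a continuous cutoff that equals one within distance $r'$ of $w_0^i$ and zero from distance $r$ on. By the choice of $r'$, the function $\ip{w(\mu)}{x_\theta}$ is negative at $\theta=-\gamma$ and positive at $\theta=\gamma$. So it vanishes at some point of $\mathcal G$. The perturbed inputs orthogonal to $w(\mu)$ have indices in $Z_i$, and are linearly independent for small $\gamma$. Lemma~\ref{lem:kinks}(b) gives $s^ip^j\le0$, which contradicts $s^ip^j=t$.

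Hence some $(\theta,\mu)\in\mathcal G$ has at least two atoms in $\mu^i$. Let $E$ be the corresponding input perturbation, and put $\lambda=\gamma$ and $\zeta=K_E\mu-y_0+\lambda p$. By \eqref{eq:opt}, $\mu$ solves $\Pl$, and $\|\zeta\|+\|E\|\le\alpha\lambda$ with $\alpha$ independent of $\gamma$. Letting $\gamma\to0$ completes the proof.
\end{proof}

The theorem leaves undecided the case where $\mu_0$ is one of several solutions of $\Pz^{-j}$, and the ratio $\alpha$ in its proof need not be small. Under a rank condition, we obtain a converse to Theorem~\ref{thm:count} in exactly the noise regime of \cite{DBC}. Within distance $r$ of $w_0^i$,
\[
\eta_h(w)=\ip{z_i(h)}w+\sum_{j\in Z_i}h^j\sigma(\ip w{x^j}),\qquad z_i(h)=\sum_{j:\ip{w_0^i}{x^j}>0}h^jx^j.
\]
We consider the following condition, which is the rank condition of \cite[Theorem 4.7]{DBC} when every $Z_i$ is empty.
\begin{itemize}
\item[(R)] The map $h\mapsto\big(z_i(h),(h^j)_{j\in Z_i}\big)_{i=1}^N$ from $\R^n$ to $\prod_i(\R^d\times\R^{Z_i})$ is onto.
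\end{itemize}

\begin{proposition}\label{prop:converse}
Assume (R) and the hypotheses of Theorem~\ref{thm:count}, and suppose that each family $(x^j)_{j\in Z_i}$ is linearly independent. The following are equivalent.
\begin{itemize}
\item[(a)] $p_0^j\ne0$ for every $j\in Z_1\cup\dots\cup Z_N$.
\item[(b)] There are $\alpha,\lambda_0>0$ such that all solutions with $E=0$, $0<\lambda\le\lambda_0$ and $\|\zeta\|\le\alpha\lambda$ have exactly $N$ atoms.
\end{itemize}
\end{proposition}

\begin{proof}
Theorem~\ref{thm:count} shows that (a) implies (b). Conversely, suppose that $p_0^j=0$ for some $j\in Z_i$. Fix $a\ge0$, put $\xi=as^ie_j$, and take $E=0$ and $\zeta=\lambda\xi$. For a solution $\mu$ and the vector $p$ of \eqref{eq:opt}, feasibility gives $\ip{K\mu-y_0}{p-p_0}\ge0$. Since $K\mu-y_0=\lambda(\xi-p)$, this reads
\[
\|p-p_0\|^2\le\ip\xi{p-p_0}-\ip{p_0}{p-p_0}.
\]
At any point $p\in D$ the right side is nonpositive, by Lemma~\ref{lem:kinks}(b) and the minimality of $\|p_0\|$. By Remark~\ref{rem:limits}, it follows that $p\to p_0$ as $\lambda\to0$, and that $\rho(\mu)=0$ for small $\lambda$.

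By (R) and the identity $\sigma(-t)=\sigma(t)-t$, there are vectors $h_\pm$ with $h_\pm^j=1$ such that $\eta_{h_\pm}(w)=\sigma(\pm\ip w{x^j})$ within distance $r$ of $w_0^i$, and $\eta_{h_\pm}=0$ within distance $r$ of the other atoms of $\mu_0$. Then $\ip{h_\pm}{y_0}=0$, and
\[
\frac1\lambda\int\sigma(\pm\ip w{x^j})\,d|\mu^i|=s^i\ip{h_\pm}{\xi-p}\longrightarrow a-s^i\ip{h_\pm}{p_0}.
\]
The case $a=0$ shows that $s^i\ip{h_\pm}{p_0}\le0$. For every $a>0$, both limits are therefore positive, so $\mu^i$ has atoms on both sides of $(x^j)^\perp$ for small $\lambda$. No cluster is empty by Theorem~\ref{thm:rate}, and (b) fails.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples can be checked by hand. We use that, when $p$ has nonnegative entries,
\[
\eta_p(w)=\max_{I\subset\{1,\dots,n\}}\Big\langle w,\sum_{j\in I}p^jx^j\Big\rangle.
\]
Such a $p$ is feasible exactly when all these subset sums have norm at most one. Its contacts are then the subset sums of norm one, with positive sign.

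\begin{example}[Recovery without (ND)]
Let $d=n=2$, $x^j=e_j$ and $y_0=(1,-1)$. Then $\mu_0=\delta_{e_1}-\delta_{e_2}$ and $p_0=(1,-1)$. Conditions (LC) and (LI) hold and $J_1=J_2=\emptyset$, so Theorem~\ref{thm:count}(ii) applies. However, both atoms lie on boundaries and $n<Nd$. Condition (ND) fails too, because $\{w_1>0=w_2\}$ and $\{w_1>0>w_2\}$ are both critical at $e_1$.
\end{example}

\begin{example}[The bound $2^{|J_i|}$ is attained]\label{ex:cube}
Let $k\ge1$, $d=k+1$ and $v=(e_1+\dots+e_k)/\sqrt k$. Take the inputs $e_1,\dots,e_k,e_d+v,e_d-v$ and $\mu_0=\delta_{e_d}$, so that $y_0=(0,\dots,0,1,1)$. The vector $y_0/2$ is a certificate satisfying (LC). It equals $p_0$, since it is the shortest vector with $\ip p{y_0}=1$. Thus $|J_1|=k$.

For small $t>0$, let $p_t$ have its first $k$ entries equal to $2t/\sqrt k$, and its last two equal to $(\sqrt{1-t^2}-t)/2$ and $(\sqrt{1-t^2}+t)/2$. The subset sums that contain both of the last two inputs are the $2^k$ unit vectors
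\[
\sqrt{1-t^2}\,e_d+\frac t{\sqrt k}(\pm e_1\pm\dots\pm e_k).
\]
All others have norm at most $1/\sqrt2+O(t)$. Let $\mu$ spread the mass $1-\lambda/2$ equally over these $2^k$ contacts. It is a solution for $E=0$ and $\zeta=K\mu-y_0+\lambda p_t=O(t)$. With $t=\lambda^2$, one neuron splits into $2^{d-1}$ neurons while $\|\zeta\|/\lambda\to0$.
\end{example}

\begin{example}[The square root in Theorem~\ref{thm:rate}(i) is sharp]
Take $k=1$ in Example~\ref{ex:cube} and repeat the first input, so that the inputs are $e_1,e_1,e_2+e_1,e_2-e_1$. The certificate $p_0=(0,0,\frac12,\frac12)$ still satisfies (LC). For small $t>0$, move the second input to $e_1-\gamma e_2$, where $\gamma=(1-\sqrt{1-t^2})/(1+t)$. Put
\[
p=(-1,1+t,\tfrac12,\tfrac12),\qquad w_t=(t,\sqrt{1-t^2}).
\]
On the cone $|w_1|\le w_2$, we have $\eta_p^E(w)=w_2-\sigma(w_1)$ if $w_1\le\gamma w_2$, and $\eta_p^E(w)=\ip{w_t}w$ otherwise. On the whole circle, $\eta_p^E=\eta_{p_0}+O(t)$ and $\eta_{p_0}\ge0$, while $\eta_{p_0}\le1/\sqrt2$ outside the cone. So $p$ is feasible, with contacts at $e_2$ and $w_t$.

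The measure $\mu=(1-t)\delta_{e_2}+t\delta_{w_t}$ is a solution for $\lambda=t^2$ and $\zeta=K_E\mu-y_0+\lambda p$. Here $\|\zeta\|+\|E\|=O(\lambda)$, but $w_t$ is at distance of order $\sqrt\lambda$ from $e_2$. Thus the proviso in Theorem~\ref{thm:rate}(iii) cannot be omitted.
\end{example}

\begin{example}[(LC) cannot be dropped]
This is a ReLU counterpart of \cite[Example 3.4]{NPV}. Take
\[
x^1=(1,1,0),\quad x^2=(1,-1,0),\quad x^3=(-1,1,2),\quad x^4=(-1,-1,2),
\]
and $\mu_0=\delta_{w_0}$ with $w_0=(\frac35,0,\frac45)$. The atom is interior and (R) holds. For $p_0=(\frac12,\frac12,\frac15,\frac15)$, the subsets $\{1,2\}$ and $\{1,2,3,4\}$ have sums $e_1$ and $w_0$, and all other subset sums have squared norm at most $\frac9{10}$. Since $\Phi(e_1)$ and $\Phi(w_0)$ are linearly independent, $\mu_0$ is the unique solution of $\Pz$.

The linear relations among the inputs are spanned by $h=(1,-1,-1,1)$. By \eqref{eq:contact} at $w_0$, every certificate has the form $p_0+th$. It has a contact at $e_1$, and \eqref{eq:contact} there gives $t=0$. Hence $D=\{p_0\}$.

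Now take $E=0$ and $\zeta=a\lambda h$, with any fixed $a>0$. As $\lambda\to0$ we have $p\to p_0$, and so
\[
\int\eta_h\,d\mu=\ip h{K\mu-y_0}=\lambda\ip h{ah-p}=\lambda\big(4a+o(1)\big).
\]
On the other hand, $\eta_h$ vanishes within distance $r$ of $w_0$ and at $e_1$, and all spurious atoms tend to $e_1$. The integral is therefore $o(\rho(\mu))$. It follows that $\rho(\mu)/\lambda\to\infty$, however small the noise ratio is.
\end{example}

\end{document}
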